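# Private Matrix Completion under Arbitrary Skew: Tight Rates for Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matrix completion under user-level joint differential privacy when both the ratings and the probabilities of observing them are arbitrary. The goal is to predict held-out ratings as well as the best embedding model of bounded norm. For absolute and squared loss, we determine the minimax excess error up to logarithmic factors *for every sampling distribution*. We give i) one polynomial-time algorithm that attains this error without knowing the distribution, and ii) a matching lower bound for all jointly private algorithms, including those that know it. In particular, with $m$ items and $k\ge\tilde O(r)$ ratings per user, $\tilde O(rm/(\epsilon\sqrt k))$ users suffice to compete with all bounded rank-$r$ matrices, and this is tight. The main tool is a noisy power iteration that needs neither incoherence nor an eigengap.

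## 1. Introduction

In matrix completion, we observe some entries of a rating matrix $M$ with $n$ users and $m$ items, and predict the others by inner products of user and item embeddings. These predictions can leak the ratings they were trained on. The standard protection is user-level *joint differential privacy* (joint DP): everything shown to the other users must be nearly independent of any one user's whole record (McSherry & Mironov, 2009; Kearns et al., 2014).

Jain et al. (2018) proved the first error bounds in this setting, using a private Frank-Wolfe method. Chien et al. (2021) obtained much better bounds with private alternating least squares (DPALS), for incoherent matrices of exactly low rank. Both guarantees on unseen entries assume uniformly sampled observations.

Real observations are heavily skewed, and Chien et al. identify this as a main obstacle in practice. They handle it with two heuristics outside their analysis: train only on frequent items, and spend each user's privacy budget on her rarer items. Krichene et al. (2023) analyze budget allocation for convex per-item problems, such as the item step of ALS. They optimize an upper bound, assuming that each item's raters are chosen uniformly, and leave heterogeneous users open. Work on private shared representations assumes isotropic Gaussian or sub-Gaussian features (Jain et al., 2021; Snedeker et al., 2025).

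Without privacy, such assumptions are unnecessary, since bounded-norm embeddings can be learned under any sampling distribution (Srebro & Shraibman, 2005; Cai & Zhou, 2016). We determine what privacy costs in this generality. Our contributions are as follows.

**Tight rates for every sampling distribution.** For every matrix $P$ of sampling probabilities, the minimax excess error is $\tilde\Theta(\mathsf S(P)+\Psi(P))$ (Theorems 2 and 8). The term $\mathsf S$ is the ordinary sampling error. The privacy term $\Psi$ is the subject of this paper, and is determined by a single worst block of users and items. For example, suppose that users have $k$ expected ratings, items are equally popular, and the embedding norms have product at most $\gamma$. Then the privacy term per rating has order

$$\Big(\frac{\gamma^2m}{\epsilon n\sqrt k}\Big)^{1/2}\ \text{ for absolute loss},\qquad \Big(\frac{\gamma^2m}{\epsilon n\sqrt k}\Big)^{2/3}\ \text{ for squared loss},$$

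whenever these are at most 1. Table 1 gives the consequence for rank $r$.

**Noisy power iteration without incoherence.** The refined guarantees for private power iteration depend on coherence (Hardt & Roth, 2013; Hardt & Price, 2014; Chien et al., 2021), also when rows are filtered adaptively (Nguyen et al., 2026). We divide each coordinate by the running maximum of its standard deviation. This keeps the iterates flat on every input, and privately approximates Grothendieck's semidefinite program with polylogarithmically many noisy products (Theorem 7).

**Near-optimal budget allocation.** We apply versions of the two heuristics of Chien et al. at every scale. Whenever many ratings remain unserved, they contain a block that is hard for every private algorithm (Lemma 3).

*Table 1. Requirements for small constant error, with $k$ ratings per user and logarithms omitted. Here $\mu$ is the incoherence and $\kappa$ the condition number. The second row takes $r$ and $\epsilon$ constant.*

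| Algorithm | Sampling | Ratings | Bound on $n$ | Bound on $k$ |
|---|---|---|---|---|
| Max norm, non-private (Srebro & Shraibman) | any | any | $rm/k$ | $r$ |
| Private FW (Jain et al., 2018) | uniform | small nuclear norm | $m^{5/4}$ | $\sqrt m$ |
| DPALS (Chien et al.) | uniform | rank $r$, incoherent | $\mathrm{poly}(r,\mu,\kappa)\,m/\epsilon$ | $\mu^6\kappa^{12}r^6$ |
| **This work** | any | any | $rm/(\epsilon\sqrt k)$, tight | $r$ |

## 2. Background

### 2.1 Notation

Let $N=n+m$ and $L=2\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large constant. Throughout, $\gamma\ge1$, $0<\epsilon\le1$, $0<\delta<1$ and $\Lambda=\sqrt{\log(e/\delta)}$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $L$ and $\Lambda$. "With high probability" (w.h.p.) means with failure probability at most $N^{-C}$, where $C$ can be made as large as needed through $C_0$.

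For a matrix $A$, let $A_i$ be its $i$-th row, $\|A\|$ its spectral norm, and $\|A\|_{2,1}=\sum_i\|A_i\|_2$. Write $A(I,J)=\sum_{i\in I,j\in J}A_{ij}$. The map $\mathrm{clip}(\cdot,b)$ truncates each coordinate to $[-b,b]$.

### 2.2 Matrix Completion under Arbitrary Sampling

The factorization norm, also called the max norm, and its dual are

$$\gamma_2(X)=\min_{X=UV^\top}\max_i\|U_i\|_2\max_j\|V_j\|_2,\qquad \gamma_2^*(G)=\max_{\gamma_2(X)\le1}\langle G,X\rangle .$$

The ball $\gamma_2(X)\le\gamma$ consists of the models with bounded embeddings, in any dimension. Every rank-$r$ matrix with entries in $[-1,1]$ has $\gamma_2\le\sqrt r$ (Linial et al., 2007).

**Definition 1 (Sampling model).** Fix arbitrary $M\in[-1,1]^{n\times m}$ and $P\in[0,\frac12]^{n\times m}$ with $\sum P_{ij}\ge1$. Independently, each pair $(i,j)$ is placed in the training set $\Omega$ with probability $P_{ij}$, in the test set $\Omega^{\sf test}$ with probability $P_{ij}$, and otherwise in neither. The algorithm receives $\Omega$ and the ratings on it.

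The probabilities may depend on the ratings. A constant $P$ gives uniform sampling. Taking $P=\frac12$ on a fixed set of pairs and zero elsewhere gives a random train/test split of an arbitrary data set.

Fix $q\in\{1,2\}$ and let $\ell_H(X)=\sum_{(i,j)\in H}|X_{ij}-M_{ij}|^q$. An algorithm $\mathcal A$ with output $\widehat M$ has excess error

$$\mathrm{Ex}(\mathcal A;P,M)=\mathbb E\,\ell_{\Omega^{\sf test}}(\widehat M)-\min_{\gamma_2(X)\le\gamma}\mathbb E\,\ell_{\Omega^{\sf test}}(X).$$

For a user or item $v$, let $d_v$ be its row or column sum in $P$. The sampling term is

$$\mathsf S(P)=\sum_{v}\min\{d_v,\gamma\sqrt{d_v}\},$$

where the sum runs over all users and items. Note that $\mathsf S(P)\ge2$.

**Definition 2 (Privacy term).** A *block* of a nonnegative matrix $P$ is a triple $(I,J,c)$, with nonempty $I\subseteq[n]$, $J\subseteq[m]$ and $c>0$, such that $P(I,\{j\})\ge c$ for all $j\in J$. Its *coverage* is

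$$\theta=\frac{c}{\sqrt{1+c|J|/|I|}}.$$

Its *value* is $c|J|\,\phi(\theta)$, where

$$\phi(\theta)=\min\Big\{1,\Big(\frac{\gamma^2}{\epsilon\theta}\Big)^{q/(q+1)}\Big\}.$$

Let $\Psi(P)$ be the largest value of a block, or zero if there is none.

To interpret this, suppose each item in the block has $c$ ratings and each user has $k=c|J|/|I|$. A private per-item sum then has $c$ terms and noise about $\sqrt k/\epsilon$, so $\epsilon\theta$ is a signal-to-noise ratio. We will use that $\phi$ is nonincreasing and

$$\phi(t\theta)\ge t^{-2/3}\phi(\theta)\qquad(t\ge1).\tag{1}$$

In particular, $\theta\phi(\theta)$ is nondecreasing.

### 2.3 Joint Differential Privacy

A user's record is the list of items she rated together with her ratings. It may be empty. User $i$ receives row $i$ of the output, and $\mathcal A_{-i}$ denotes the other rows.

**Definition 3 (Kearns et al., 2014).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-joint DP if, for every $i$, all inputs $D,D'$ differing only in the record of user $i$, and every event $S$,

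$$\Pr[\mathcal A_{-i}(D)\in S]\le e^\epsilon\Pr[\mathcal A_{-i}(D')\in S]+\delta .$$

## 3. Private Completion by Peeling

### 3.1 Algorithm

Algorithm 1 peels the ratings into pieces, starting with those of highest coverage. It fits each piece by Frank-Wolfe steps over a $\gamma_2$ ball. As in Jain et al. (2018), each step has a public item factor and a user factor that each user computes for herself.

---

**Algorithm 1.** Set $\rho=\epsilon^2/(18L^2\Lambda^2)$, $\Gamma=8\gamma\sqrt L$, $\theta_0=\max\{\gamma^2/\epsilon,\sqrt{L/\rho}\}$ and $K=\Omega$.

Make one *pass* for each $\theta\in\{\theta_0,2\theta_0,4\theta_0,\dots\}$ with $\theta\le n$, in decreasing order. In each pass, run one *stage* for each cap $k=2^{\lceil\log_2m\rceil},\dots,4,2,1$:

1. Let $I$ be the set of users with at most $k$ ratings in $K$.
2. Publish $\tilde c_j=|K\cap(I\times\{j\})|+\mathcal N(0,k/\rho)$ for all $j$. Let $J=\{j:\tilde c_j\ge2\theta\sqrt k\}$.
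3. Let $H=K\cap(I\times J)$, and remove $H$ from $K$.
4. Compute $X=\mathcal A_{\sf fit}(H,J,k,\theta)$, unless $J$ is empty.

Return $\widehat M_{ij}=\mathrm{clip}(X_{ij},1)$, using the first stage with $(i,j)\in I\times J$. If there is no such stage, return $\widehat M_{ij}=0$.

**Procedure $\mathcal A_{\sf fit}(H,J,k,\theta)$.** If $q=1$, set $T=\lceil\epsilon\theta\rceil$ and $\eta=\Gamma/\sqrt T$. If $q=2$, set $T=\lceil(\gamma\epsilon\theta)^{2/3}\rceil$ and $\eta=2$. Set $\sigma=L^2\sqrt{2kT/\rho}$ and $X=0\in\mathbb R^{[n]\times J}$. For $t=0,\dots,T-1$:

1. Let $G_{ij}=\mathrm{clip}((X_{ij}-M_{ij})/\eta,1)$ on $H$, and $G_{ij}=0$ elsewhere.
2. Let $V=\mathcal A_{\sf power}(G,\sigma)$ and $U_i=G_iV/\|G_iV\|_2$, with $0/0=0$.
3. Update $X\leftarrow\frac t{t+2}X-\frac2{t+2}\Gamma\,UV^\top$.

Return $X$.

**Procedure $\mathcal A_{\sf power}(G,\sigma)$,** for $G$ with $m'$ columns. Set $D_{-1}=(m'\sigma/n)\mathrm{Id}_n$ and $D_0=\sigma\,\mathrm{Id}_{m'}$. A *chain of length $t$* draws a public $x_0\sim\mathcal N(0,\mathrm{Id}_{m'})$ and computes, for $s=1,\dots,t$,

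$$y_s=\begin{cases}Gx_{s-1}&s\text{ odd (each user keeps her coordinate)},\\ G^\top\mathrm{clip}(x_{s-1},\sqrt L)+z_s&s\text{ even (published)}.\end{cases}$$

Here $z_s\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and $x_s=D_s^{-1}y_s$ for $s<t$. For each *phase* $t=1,\dots,L$:

1. Run $L$ chains of length $t$ with fresh randomness. Let $W_t$ and $Y_t$ have the vectors $x_{t-1}/\sqrt L$ and $y_t/\sqrt L$ of these chains as their columns.
2. Let $D_t$ be diagonal, with $(D_t)_{vv}=\max\{(D_{t-2})_{vv},\|(Y_t)_v\|_2\}$.

Let $V'$ be $[W_1,W_3,\dots,W_{L-1}]/(4\sqrt L)$ with its rows projected onto the unit ball. Let $V''$ be $[Y_2,Y_4,\dots,Y_L]$ with its rows normalized. Return $V=[V',V'']/\sqrt2$.

---

The rows of $U$ and $V$ always have norm at most 1. Hence every fitted $X$ satisfies $\gamma_2(X)\le\Gamma$.

### 3.2 Computational Complexity

There are at most $L^2$ stages, and each takes $T\le n$ steps. With $X$ stored in factored form, a step costs $\tilde O(|\Omega|+N)$ arithmetic operations. If an additional error $\alpha\le1$ per rating is acceptable, then (5) below shows that $T$ can be capped at $\tilde O(\gamma^2/\alpha^2)$. For fixed $\gamma$ and $\alpha$, training then takes nearly linear time.

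### 3.3 Privacy Guarantee

**Theorem 1 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-joint DP.*

This protects both a user's ratings and the identity of the items she rated. The proof is in Appendix A.

## 4. Utility Guarantee

**Theorem 2 (Utility guarantee).** *For every $P$ and $M$, Algorithm 1 satisfies*

$$\mathrm{Ex}(\mathcal A;P,M)\lesssim L^9\Lambda\,\big(\mathsf S(P)+\Psi(P)\big).$$

**Remark 1.** Suppose all users sample alike, so that $P_{ij}=p_j$ with $p_1\ge\dots\ge p_m>0$. Then

$$\Psi(P)=\max_j\ njp_j\;\phi\Big(\frac{np_j}{\sqrt{1+jp_j}}\Big).$$

Indeed, a block with $j$ items has $c\le|I|p_j$, so by (1) the best such block is $([n],[j],np_j)$. The privacy term thus depends on the decay of popularity rather than on the size of the catalog.

**Remark 2.** Under the assumptions of Chien et al., DPALS has a better dependence on the target accuracy. Theorem 8 shows that no such improvement is possible for arbitrary ratings and bounded-norm comparators.

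**Proof sketch.** Let $K_\theta$ be the set of ratings left after pass $\theta$, with $K_\theta=\Omega$ for $\theta>n$. The ratings served in pass $\theta$ incur average excess loss $\tilde O(\phi(\theta))$. They all lie in $K_{2\theta}$, and a large $K_{2\theta}$ yields a block of large value in the indicator matrix $\mathbf 1_\Omega$. It remains to pass from $\Omega$ to $P$ and from training loss to test loss. The following lemmas give these steps and are proved in Appendix B.

**Lemma 3.** *W.h.p., (a) every stage has $|H|\ge\theta\sqrt k\,|J|$, and (b) $|K_\theta|\,\phi(\theta)\le12L^3\,\Psi(\mathbf 1_\Omega)$ for all $\theta\in\{\theta_0,2\theta_0,\dots\}$.*

**Lemma 4.** *If a stage has $|H|\ge\theta\sqrt k\,|J|$, then w.h.p., for all $X^*$ with $\gamma_2(X^*)\le\gamma$,*
$$\ell_H(\mathrm{clip}(X,1))-\ell_H(X^*)\lesssim L^4\Lambda\,|H|\,\phi(\theta).$$

**Lemma 5.** $\mathbb E\,\Psi(\mathbf 1_\Omega)\lesssim L\,(\Psi(P)+\mathsf S(P))$.

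**Lemma 6.** $\mathbb E[\ell_{\Omega^{\sf test}}(\widehat M)-\ell_\Omega(\widehat M)]\lesssim L^5\,\mathsf S(P)$.

### 4.1 Noisy Power Iteration without Incoherence

Lemma 4 rests on the following result.

**Theorem 7 (Power iteration guarantee).** *For every $G\in[-1,1]^{n\times m'}$ with $m'\le m$, and every $\sigma\ge1$, the output of $\mathcal A_{\sf power}(G,\sigma)$ satisfies w.h.p.*

$$\|GV\|_{2,1}\ \ge\ \frac{\gamma_2^*(G)}{8\sqrt L}-m'\sigma .$$

The maximum of $\|GV\|_{2,1}$ over all $V$ with rows in the unit ball is $\gamma_2^*(G)$. So we lose a factor $O(\sqrt{\log N})$ and one noise standard deviation per item.

The difficulty is that the normalization changes the matrix at every step, and a product of different matrices can be small even when each factor is large. Lemma 10 shows that this cannot happen when the normalizers only increase. Bounded iterates therefore certify that the last normalized matrix has small spectral norm. That is a Grothendieck factorization of $G$ (see Tropp, 2009), which bounds $\gamma_2^*(G)$.

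## 5. A Matching Lower Bound

**Theorem 8 (Lower bound).** *Let $\delta\le\epsilon/\sqrt m$. For every $P$ and every $(\epsilon,\delta)$-joint DP algorithm $\mathcal A$, which may depend on $P$,*

$$\sup_M\ \mathrm{Ex}(\mathcal A;P,M)\gtrsim\frac{\mathsf S(P)}{\log N}+\Psi(P).$$

The proof, in Appendix C, divides the users of a block into groups with shared tastes. It then traces each user through the predictions given to the rest of her group. This is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), with a weighted score as in Kamath et al. (2019). Aliakbarpour et al. (2024) used fingerprinting against joint DP for other tasks. They also showed that publishing a shared private model can be suboptimal under joint DP. Algorithm 1 is of that form, so here the restriction costs only logarithmic factors.

**Corollary 9.** *Suppose every user has $d_i=k\ge1$. Then Algorithm 1 satisfies*

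$$\frac{\mathrm{Ex}(\mathcal A;P,M)}{nk}\le\tilde O\left(\min\left\{1,\ \frac\gamma{\sqrt k}+\gamma\sqrt{\frac m{nk}}+\Big(\frac{\gamma^2m}{\epsilon n\sqrt k}\Big)^{q/(q+1)}\right\}\right).$$

*If also $d_j=nk/m$ for every item and $\delta\le\epsilon/\sqrt m$, this is minimax optimal up to logarithms. In that case, when $n\le rm/(\epsilon\sqrt k)$, every joint DP algorithm has, for some $M$, excess error $\gtrsim1$ per rating relative to the best matrix in $[-1,1]^{n\times m}$ of rank at most $r$.*

Taking $\gamma=\sqrt r$ gives the last row of Table 1.

## 6. Conclusion

Private matrix completion needs no incoherence, spectral gap or uniform sampling. For every sampling distribution, its privacy cost is set by one worst block, and a single efficient algorithm attains that cost.

Two limitations remain. The logarithmic factors are large, and we make no claim about empirical performance. Also, the rates are tight at all accuracies for bounded-norm embeddings, but for the smaller class of rank-$r$ matrices we prove tightness only at constant error.

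## A. Proof of Theorem 1

Say that a mechanism has *cost* $\rho'$ if it is $(\alpha,\alpha\rho')$-Rényi DP for all $\alpha>1$. We use three facts (Bun & Steinke, 2016):

- Adding $\mathcal N(0,s^2\mathrm{Id})$ to a query of $\ell_2$ sensitivity $\Delta$ costs $\Delta^2/(2s^2)$.
- Costs add under adaptive composition.
- Cost $\rho'$ implies $(\rho'+2\sqrt{\rho'\log(1/\delta)},\delta)$-DP.

The public transcript consists of the counts $\tilde c$, the vectors $x_0$, and the even-indexed $y_s$. It determines every $J$, every even-indexed $D_s$, and every $V$. By induction, all quantities indexed by user $i$ are functions of her record and the preceding transcript. These include her membership in $I$, her rows of $K,G,U,X$, and her coordinates of the odd-indexed $x_s$ and $D_s$. So, given the preceding transcript, each query is a sum of vectors, each depending on one user's record.

In a count query, a user contributes a 0/1 vector with at most $k$ ones. The sensitivity is at most $\sqrt{2k}$, so the cost is at most $\rho$.

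In a chain, a user contributes a vector of norm at most $\sqrt{Lk}$, so a query costs at most $2Lk/\sigma^2$. A stage makes at most $TL^3$ such queries, of total cost at most $\rho$.

The whole transcript therefore costs at most $2L^2\rho=\epsilon^2/(9\Lambda^2)$, and is $(\epsilon,\delta)$-DP. The outputs of the users other than $i$ are functions of the transcript and their own records, which gives joint DP. This last step is the billboard argument of Hsu et al. (2014). ∎

## B. Proofs from Section 4

### B.1 Proof of Theorem 7

**Lemma 10.** *Suppose $B_{s+1}=C_sB_s^\top$ with $\|C_s\|\le1$ for $1\le s<L$. Then $\|B_L\cdots B_1\|\ge\|B_L\|^L$.*

*Proof.* Assume $B_L\ne0$. Choose a unit vector $w_L$ with $\|B_L^\top w_L\|_2=\|B_L\|$, and set $w_{s-1}=B_s^\top w_s$. For $1\le s<L$,

$$\|w_s\|_2^2=\langle w_{s+1},B_{s+1}w_s\rangle=\langle w_{s+1},C_sw_{s-1}\rangle\le\|w_{s+1}\|_2\|w_{s-1}\|_2 .$$

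By downward induction, every ratio $\|w_{s-1}\|_2/\|w_s\|_2$ is at least $\|B_L\|$. Hence $w_0=(B_L\cdots B_1)^\top w_L$ has norm at least $\|B_L\|^L$. ∎

**Step 1: the iterates are flat.** Consider the procedure without clipping and without the projection in $V'$, driven by the same Gaussians. For even $t$, let $Z_t$ have the vectors $z_t/\sqrt L$ of phase $t$ as its columns.

Conditionally on the earlier phases, the chains of a phase are independent, identically distributed, centered Gaussian processes. The law of $y_s$ is determined by $D_1,\dots,D_{s-1}$, so it is the same in all phases $t\ge s$. Standard deviations below refer to these conditional laws.

We have $\Pr[\chi^2_L/L\notin[\frac14,4]]\le2e^{-L/4}$ and $\Pr[|\mathcal N(0,1)|>\sqrt L/2]\le2e^{-L/8}$. A union bound over $O(NL^3)$ events shows that w.h.p.:

- every row norm of every $Y_t,W_t,Z_t$ is within a factor 2 of the standard deviation of the corresponding coordinate of $y_t,x_{t-1},z_t$;
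- no coordinate of any $x_s$ or $z_s$ exceeds $\sqrt L/2$ standard deviations in absolute value.

On this event, $(D_s)_{vv}$ is at least half the standard deviation of $y_s(v)$. So every coordinate of $x_s$ has standard deviation at most 2. It follows that $\|x_s\|_\infty\le\sqrt L$, that the rows of $W_t$ have norm at most 4, and that the rows of $Z_t$ have norm at most $2\sigma$. Clipping and projection thus have no effect, and the two procedures agree. Since $\sigma\ge1$, we also have $\|D_L\|\le(n+\sigma)\sqrt L\le\sigma N\sqrt L$.

**Step 2: a spectral certificate.** Let $A_s=G$ for odd $s$ and $A_s=G^\top$ for even $s$. Put $B_s=D_s^{-1/2}A_sD_{s-1}^{-1/2}$. Then

$$B_{s+1}=\big(D_{s+1}^{-1/2}D_{s-1}^{1/2}\big)B_s^\top .$$

The diagonal factor has norm at most 1, because the normalizers only increase. So Lemma 10 applies.

Fix the normalizers, and consider a fresh unclipped chain continued to $x_L=D_L^{-1}y_L$. Then $x_L$ equals $\Pi x_0$ plus an independent centered term, where $\Pi=D_L^{-1}A_L\cdots D_1^{-1}A_1$. By Step 1, $\|\Pi\|_F^2\le\mathbb E\|x_L\|_2^2\le4m'$. Therefore

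$$\|B_L\|^L\le\|B_L\cdots B_1\|=\|D_L^{1/2}\Pi D_0^{-1/2}\|\le2NL^{1/4}\le2^L .$$

So $\|B_L\|\le2$. For any $\bar U,\bar V$ with rows in the unit ball, this gives $\langle G,\bar U\bar V^\top\rangle\le2\|D_{L-1}^{1/2}\bar U\|_F\|D_L^{1/2}\bar V\|_F$. Hence

$$\gamma_2^*(G)\le\operatorname{tr}D_{L-1}+\operatorname{tr}D_L.\tag{2}$$

**Step 3: the output is large.** For odd $t$ we have $Y_t=GW_t$. A maximum of row norms is at most the norm of the concatenated row, so

$$\operatorname{tr}D_{L-1}\le m'\sigma+4\sqrt L\,\|GV'\|_{2,1}.\tag{3}$$

Concatenating over even $t$ gives $Y=G^\top W+Z$. The rows of $W$ have norm at most $4\sqrt L$, and those of $Z$ have norm at most $2\sigma\sqrt L$. Since $\|Y\|_{2,1}=\langle Y,V''\rangle=\langle W,GV''\rangle+\langle Z,V''\rangle$,

$$\operatorname{tr}D_L\le m'\sigma+\|Y\|_{2,1}\le(1+2\sqrt L)m'\sigma+4\sqrt L\,\|GV''\|_{2,1}.\tag{4}$$

Finally, $\|GV'\|_{2,1}+\|GV''\|_{2,1}\le2\|GV\|_{2,1}$. Combining (2)–(4) gives $\gamma_2^*(G)\le8\sqrt L(\|GV\|_{2,1}+m'\sigma)$. ∎

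### B.2 Proof of Lemma 3

W.h.p., every count has noise at most $\sqrt{kL/\rho}\le\theta\sqrt k$ in absolute value. Then items in $J$ have true count at least $\theta\sqrt k$, which proves (a). Items outside $J$ have true count at most $3\theta\sqrt k$.

For (b), assume $K_\theta\neq\emptyset$. For a cap $k$, let $I_k$ be the set of users whose number of ratings in $K_\theta$ lies in $(k/2,k]$. We claim that each item has at most $3\theta\sqrt k$ ratings in $K_\theta$ from $I_k$.

This is trivial for $\theta>n$. Otherwise, take a user with a rating in $K_\theta$. She belongs to $I$ in the first stage of pass $\theta$. Let $k$ be the last cap in this pass at which she does. Her remaining ratings do not change after that stage. There are at most $k$ of them. There are also more than $k/2$, since otherwise she would belong to $I$ at cap $k/2$. So she lies in $I_k$. Consequently all users of $I_k$ were counted in stage $(\theta,k)$, and their remaining ratings are on items outside that stage's $J$. The claim follows.

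Now classify each rating in $K_\theta$ by the class $I_k$ of its user and by the dyadic range $[c,2c)$ of its item's count from $I_k$. There are at most $L^2$ classes. Take the largest, and let $J'$ be its set of items. Then $(I_k,J',c)$ is a block of $\mathbf 1_\Omega$, with

$$c|J'|\ge\frac{|K_\theta|}{2L^2},\qquad|I_k|\le\frac{2|K_\theta|}k,\qquad c\le3\theta\sqrt k .$$

Thus $c|J'|/|I_k|\ge k/(4L^2)$, and the coverage of this block is at most $6L\theta$. By (1), its value is at least $|K_\theta|\phi(\theta)/(12L^3)$. ∎

### B.3 Proof of Lemma 4

Let $h(z)=z^2/(2\eta)$ for $|z|\le\eta$, and $h(z)=|z|-\eta/2$ otherwise. The function $F(X)=\sum_Hh(X_{ij}-M_{ij})$ is convex and $1/\eta$-smooth, and its gradient is $G$.

W.h.p., Theorem 7 holds in all $T$ steps. Each direction $S=-\Gamma UV^\top$ then satisfies

$$\langle G,S\rangle=-\Gamma\|GV\|_{2,1}\le-\gamma\,\gamma_2^*(G)+\Gamma|J|\sigma\le\langle G,X^*\rangle+\Gamma|J|\sigma .$$

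Let $X^t$ be the iterate after $t$ steps. Put $e_t=F(X^t)-F(X^*)-\Gamma|J|\sigma$ and $\beta_t=2/(t+2)$. The entries of $S-X^t$ are at most $2\Gamma$ in absolute value. Smoothness and convexity give the usual Frank-Wolfe recursion

$$e_{t+1}\le(1-\beta_t)e_t+2\beta_t^2\Gamma^2|H|/\eta .$$

By induction, $e_t\le8\Gamma^2|H|/(\eta(t+2))$ for $t\ge1$. Using $|J|\le|H|/(\theta\sqrt k)$ and $\sigma=6L^3\Lambda\sqrt{kT}/\epsilon$, the returned $X$ satisfies

$$F(X)-F(X^*)\le|H|\left(\frac{8\Gamma^2}{\eta T}+\frac{6L^3\Lambda\Gamma\sqrt T}{\epsilon\theta}\right).\tag{5}$$

Clipping to $[-1,1]$ moves each entry closer to $M_{ij}$, so it does not increase $F$. Recall also that $\epsilon\theta\ge\gamma^2\geq1$.

For $q=1$, we have $h(z)\le|z|\le h(z)+\eta/2$. With $T=\lceil\epsilon\theta\rceil$ and $\eta=\Gamma/\sqrt T$, the excess loss is $\lesssim L^4\Lambda|H|\gamma/\sqrt{\epsilon\theta}$.

For $q=2$, we have $4h(z)\le z^2$, with equality on $[-2,2]$. With $T=\lceil(\gamma\epsilon\theta)^{2/3}\rceil$, the excess loss is $\lesssim L^4\Lambda|H|(\gamma^2/(\epsilon\theta))^{2/3}$. ∎

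### B.4 Proof of Lemma 5

A sum $Z$ of independent Bernoulli variables satisfies $\Pr[Z\ge2\mathbb EZ+t]\le e^{-t}$, because $\mathbb Ee^Z\le e^{2\mathbb EZ}$. By a union bound, except with probability $(1+e^{-L})^N-1+me^{-L}$, we have

$$|\Omega\cap(I\times J)|\le2P(I,J)+L(|I|+|J|)\quad\text{for all }I,J,\tag{6}$$

and every item $j$ has at most $2d_j+L$ ratings. Assume this event. Take a block $(I,J,c)$ of $\mathbf 1_\Omega$ with coverage $\theta$ and value $w$, and put $k=c|J|/|I|$.

*Case $c<8L$.* Then $w$ is at most $8L$ times the number of items having a rating. This number has expectation at most $\sum_j\min\{1,d_j\}\le\mathsf S(P)$.

*Case $c\ge8L$ and $k<8L$.* Every $j\in J$ has $d_j\ge c/4$, so $([n],J,c/4)$ is a block of $P$. Its coverage is at most $c/4\le L\theta$. By (1), $w\le4L\Psi(P)$.

*Case $c,k\ge8L$.* Let $J'=\{j\in J:P(I,\{j\})<c/4\}$. Applying (6) to $I\times J'$ gives

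$$c|J'|\le c|J'|/2+c|J|/8+c|J|/8 ,$$

so $|J'|\le|J|/2$. The block $(I,J\setminus J',c/4)$ of $P$ has coverage at most $(c/4)/\sqrt{1+k/8}\le\theta$. Hence $w\le8\Psi(P)$.

On the failure event, use $\Psi(\mathbf 1_\Omega)\le nm$. This contributes at most $1\le\mathsf S(P)$ to the expectation. ∎

### B.5 Proof of Lemma 6

We adapt the Rademacher argument of Srebro & Shraibman (2005) to data-dependent pieces. Let $\zeta_{ij}$ be $1$ on test pairs, $-1$ on training pairs, and $0$ elsewhere. Given its support, $\zeta$ has independent uniform signs. We must bound $\mathbb E\sum\zeta_{ij}|\widehat M_{ij}-M_{ij}|^q$.

Pairs having an endpoint with $d_v<\gamma^2$ contribute at most $8\mathsf S(P)$, since losses are at most 4. For a class $\mathcal C$ of matrices, let $\mathfrak R(\mathcal C)=\mathbb E\sup_{X\in\mathcal C}\sum\zeta_{ij}X_{ij}$, where the sum runs over the remaining pairs.

We use Grothendieck's inequality in the form $\gamma_2^*(G)\le2\max u^\top Gv$, with the maximum over sign vectors. We also use two standard facts (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.8 and 26.9):

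- The expected maximum of $A$ Rademacher sums, each with coefficient norm at most $b$, is at most $b\sqrt{2\log A}$.
- Applying 1-Lipschitz maps entrywise does not increase $\mathfrak R$.

Let $\mathfrak R_1$ be the complexity of the unit $\gamma_2$ ball. Split the remaining users, and the remaining items, into at most $L$ dyadic classes according to $d_v$. One pair of classes $I\times J$ contributes

$$\lesssim\sqrt{(|I|+|J|)\,P(I,J)}\lesssim\sum_{i\in I}\sqrt{d_i}+\sum_{j\in J}\sqrt{d_j}.$$

Summing over the pairs of classes gives $\mathfrak R_1\lesssim L\,\mathsf S(P)/\gamma$.

Append a last stage with $I=[n]$, $J=[m]$ and $X=0$. For stage $s$, let $\chi_s$ be the indicator of its rectangle $I\times J$. Let $f_s=\frac14|\mathrm{clip}(X,1)-M|^q$ entrywise, with that stage's $X$ extended by zeros. Then $\gamma_2(\chi_s)\le1$, and $f_s\in[0,1]$ is an entrywise 1-Lipschitz function of $X$. Entrywise,

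$$\tfrac14|\widehat M-M|^q=\sum_s\Big(f_s+\chi_s-\sum_{s'<s}\chi_{s'}-1\Big)_+ ,$$

because only the first rectangle containing a pair contributes. Over all possible runs, the $s$-th term lies in a fixed class of complexity at most $(\Gamma+s)\mathfrak R_1$. Summing over $s\le L^2+1$ gives $\lesssim L^5\mathsf S(P)$. ∎

### B.6 Proof of Theorem 2

Let $X^*$ attain the minimum in the definition of $\mathrm{Ex}$. A training pair is removed in the first stage whose rectangle contains it. So $\widehat M$ agrees with $\mathrm{clip}(X,1)$ on each piece $H$, and is zero on $K_{\theta_0}$. The pieces of pass $\theta$ are disjoint subsets of $K_{2\theta}$.

By (1), $\phi(\theta)\le2\phi(2\theta)$ and $\phi(\theta_0)\ge1/(3L\Lambda)$. Lemmas 3 and 4 then give, w.h.p.,

$$\ell_\Omega(\widehat M)-\ell_\Omega(X^*)\lesssim|K_{\theta_0}|+L^4\Lambda\sum_{\text{passes }\theta}|K_{2\theta}|\,\phi(2\theta)\lesssim L^8\Lambda\,\Psi(\mathbf 1_\Omega).$$

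The left side never exceeds $4nm$, so the failure event adds at most 1 in expectation. Take expectations and apply Lemmas 5 and 6, using $\mathbb E\ell_\Omega(X^*)=\mathbb E\ell_{\Omega^{\sf test}}(X^*)$. ∎

## C. Proofs from Section 5

### C.1 A Tracing Lemma

Call a block $(I,J,c)$ *balanced* if $P(I,\{j\})\le2c$ for all $j\in J$. Fix a balanced block with coverage $\theta$, and put $E=c|J|$. Then $E\le P(I,J)\le2E$.

Given an integer $R\ge1$, $a\in(0,1]$ and $b\in(0,\frac12]$, draw $M$ as follows, independently of the sampling.

1. Give each user $i\in I$ an independent uniform group $g(i)\in[R]$.
2. Draw independent $\mu_{gj}$, uniform on $[-b,b]$, for $g\in[R]$ and $j\in J$.
3. On $I\times J$, draw independent signs $\xi_{ij}$ with means $\bar\mu_{ij}=\mu_{g(i)j}$, and set $M_{ij}=a\xi_{ij}$.
4. Outside $I\times J$, set $M_{ij}=\bar\mu_{ij}=0$.

Using the group indicators as user embeddings shows that $\bar\mu$ has rank at most $R$ and that $\gamma_2(\bar\mu)\le b\sqrt R$.

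**Lemma 11.** *Let an algorithm output $Y\in[-1,1]^{n\times m}$, and let $\mathrm{Cor}=\mathbb E\sum_{\Omega^{\sf test}}Y_{ij}\bar\mu_{ij}$. Then $\mathrm{Cor}\le18b^2Ew$, where*

*(a) $w=\sqrt{c/R}$ for any algorithm;*

*(b) $w=1+\epsilon\theta/R$ for an $(\epsilon,\delta)$-joint DP algorithm with $\delta\le\epsilon/\sqrt m$.*

*Proof.* The *cell* $(g,j)$ is the set of pairs $(i,j)\in I\times J$ with $g(i)=g$. Let $\tau_{gj}$ and $\tau'_{gj}$ count its test and training pairs. Let $F_{gj}$ be the sum of $Y$ over its test pairs, so that $|F_{gj}|\le\tau_{gj}$.

Condition on the groups, $\Omega$ and $\Omega^{\sf test}$. The function $f=\mathbb E[F_{gj}\mid\mu]$ is a polynomial in $\mu_{gj}$, with derivative

$$f'=\mathbb E\Big[F_{gj}\sum_i\frac{\xi_{ij}-\mu_{gj}}{1-\mu_{gj}^2}\,\Big|\,\mu\Big],$$

where the sum runs over the training pairs in the cell. Integration by parts on $[-b,b]$ gives $2\mathbb E[\mu_{gj}f]=\mathbb E[(b^2-\mu_{gj}^2)f']$. Define

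$$s_{ij}=\frac{b^2-\bar\mu_{ij}^2}{1-\bar\mu_{ij}^2}(\xi_{ij}-\bar\mu_{ij}),\qquad Z_i=\sum_{j\in J:\,(i,j)\in\Omega}F_{g(i)j}\,s_{ij}.$$

Summing over the cells and averaging gives

$$2\,\mathrm{Cor}=\sum_{i\in I}\mathbb EZ_i.\tag{7}$$

Given $\mu$ and the groups, the $s_{ij}$ are independent and centered. They have variance at most $b^4$, and $|s_{ij}|\le2b^2$.

Put $\nu=2c/R$. Given $g(i)$ and the status of the pair $(i,j)$, the number of other test pairs in its cell is a sum of independent Bernoulli variables with mean at most $\nu$. The same holds for training pairs.

(a) Regroup (7) by cells and use the variance bound. This gives

$$2\,\mathrm{Cor}\le b^2\,\mathbb E\sum_{g,j}\tau_{gj}\sqrt{\tau'_{gj}}\le b^2P(I,J)\sqrt\nu\le2b^2E\sqrt{2c/R}.$$

(b) If $(i,j)$ is a training pair, then it is not a test pair. Hence $Z_i$ involves only the outputs of *other* users, and joint DP applies to it. Let $Z_i'$ be the same expression, with the same scores $s_{ij}$, but with the outputs computed after independently resampling user $i$'s signs. Put

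$$Q_i^2=\sum_{j\in J:\,(i,j)\in\Omega}\tau_{g(i)j}^2 .$$

Condition on $\mu$, the groups, $\Omega$ and $\Omega^{\sf test}$. The new outputs are independent of user $i$'s scores, so $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le b^2Q_i$. Both $|Z_i|$ and $|Z_i'|$ are at most $B=2b^2\sqrt m\,Q_i$. Integrating the privacy inequality over the tails of the positive and negative parts gives

$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\mathbb E|Z_i'|+2\delta B\le6\epsilon b^2Q_i .$$

Now remove the conditioning. Bounding the $\ell_2$ norm by the $\ell_1$ norm gives $\sum_i\mathbb EQ_i\le2E\nu$. Cauchy-Schwarz gives $\sum_i\mathbb EQ_i\le\sqrt{2|I|E(\nu+\nu^2)}$. If $\nu<1$, the first bound is at most $2E$. If $\nu\ge1$, the two bounds together give

$$\sum_i\mathbb EQ_i\le2E\nu\min\{1,\sqrt{|I|/E}\}\le6E\theta/R .$$

Substituting in (7) gives $\mathrm{Cor}\le18\epsilon b^2E(1+\theta/R)$. This proves (b), since $\epsilon\le1$. ∎

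### C.2 Proof of Theorem 8

**Balanced blocks.** Let $b_0=1/432$ and $u=\min\{1,\gamma/\sqrt R\}$. Choose $(a,b)=(u,b_0)$ if $q=1$, and $(a,b)=(1,b_0u)$ if $q=2$. Suppose $R$ is such that $bw\le2b_0$ in Lemma 11. Then $\mathrm{Cor}\le bE/12$. We claim that

$$\sup_M\mathrm{Ex}(\mathcal A;P,M)\gtrsim u^qE.\tag{8}$$

It suffices to bound the average over the random $M$. Both comparators below have $\gamma_2\le\gamma$ and zero loss outside $I\times J$. Also, given $\mu$, the groups and the sampling, the test signs are independent of the output.

For $q=1$, take $X=(a/b)\bar\mu$ and $Y=\mathrm{clip}(\widehat M/a,1)$. On the block, $|\widehat M_{ij}-M_{ij}|\ge a(1-Y_{ij}\xi_{ij})$, while $\mathbb E|X_{ij}-M_{ij}|=a(1-b/3)$. So the average excess error is at least $a(bE/3-\mathrm{Cor})\ge abE/4$.

For $q=2$, take $X=\bar\mu$ and $Y=\mathrm{clip}(\widehat M/b,1)$. The average excess error is at least

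$$\mathbb E\sum_{\Omega^{\sf test}}(\widehat M_{ij}-\bar\mu_{ij})^2\ge\mathbb E\sum_{\Omega^{\sf test}}(bY_{ij}-\bar\mu_{ij})^2\ge\frac{b^2E}3-2b\,\mathrm{Cor}\ge\frac{b^2E}6 .$$

This proves (8). Each choice of $R$ in the following table satisfies $bw\le2b_0$. The last column uses $\lceil x\rceil\le2\max\{1,x\}$ and $\gamma\ge1$.

| Bound used | $R$ for $q=1$ | $R$ for $q=2$ | Lower bound from (8), up to a constant |
|---|---|---|---|
| Lemma 11(a) | $\lceil c\rceil$ | $\lceil\gamma\sqrt c\,\rceil$ | $E\min\{1,\gamma/\sqrt c\}$ |
| Lemma 11(b) | $\lceil\epsilon\theta\rceil$ | $\lceil(\gamma\epsilon\theta)^{2/3}\rceil$ | $E\,\phi(\theta)$ |

**The privacy term.** Take a block $(I,J,c)$ of value $\Psi(P)$ and coverage $\theta$. For integers $h\ge0$, let

$$J_h=\{j\in J:2^hc\le P(I,\{j\})<2^{h+1}c\}.$$

Some $h$ has $\beta:=|J_h|/|J|\ge(1-2^{-1/4})2^{-h/4}$, because these lower bounds sum to 1. The block $(I,J_h,2^hc)$ is balanced and has coverage at most $2^h\theta/\sqrt\beta$. By (1), its value is at least $2^{h/3}\beta^{4/3}\Psi(P)\gtrsim\Psi(P)$. The second row of the table now gives the lower bound $\gtrsim\Psi(P)$.

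**The sampling term.** Users and items with $d_v<1/N$ contribute at most $1\le\mathsf S(P)/2$. So some dyadic class of items or of users, with $d_v\in[c,2c)$, contributes $\gtrsim\mathsf S(P)/\log N$. If it is a class $J$ of items, apply the first row of the table to the balanced block $([n],J,c)$. That row does not use privacy, so for a class of users we may exchange the roles of users and items.

The larger of the two lower bounds is at least half their sum. ∎

### C.3 Proof of Corollary 9

By Cauchy-Schwarz, $\mathsf S(P)\le\gamma n\sqrt k+\gamma\sqrt{mnk}$. Any block has $E=c|J|\le k|I|\le nk$, so its coverage is at least $E/(m\sqrt{2k})$. Since $\theta\phi(\theta)$ is nondecreasing, $\Psi(P)\lesssim nk\,\phi(n\sqrt k/m)$. Theorem 2 and the trivial bound $4nk$ give the upper bound.

If all $d_j=nk/m$, then

$$\mathsf S(P)=nk\min\{1,\gamma/\sqrt k\}+nk\min\{1,\gamma\sqrt{m/(nk)}\}.$$

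Moreover, $([n],[m],nk/m)$ is a balanced block with coverage $\theta\le n\sqrt k/m$. So Theorem 8 matches the upper bound.

Finally, let $\gamma=\sqrt r$ and $n\le rm/(\epsilon\sqrt k)$. For this block $\epsilon\theta\le r$, so $\phi(\theta)=1$ and the second row of the table has $R\le r$. The comparator in the proof of (8) then has rank at most $r$ and entries in $[-1,1]$, and the excess error is $\gtrsim nk$. ∎
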